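\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsfonts,amsthm,dsfont}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}

\title{\Large\bf Bounding the difference between integrated quantiles and integrated distribution functions by one pointwise inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
\textbf{Abstract.}
Wei and Zitikis bounded, from both sides, the error made when an integrated difference of two quantile functions is replaced by an integrated difference of the two distribution functions. We obtain their bounds by integrating a single inequality between indicators. The argument needs only the definition of a quantile and the Fubini--Tonelli theorem. It uses no convexity, no variational formula, and no exact formula for the remainder. It applies whenever the difference of the quantile functions is integrable over the upper range of levels considered, and thus to all pairs of distributions with finite upper first moments, as in the original theorem.

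\medskip
\noindent
\textit{Key words and phrases:} integrated quantile, Expected Shortfall, Fubini's theorem, Young's inequality.

\section{Introduction}

Integrals of quantiles are a common way to summarize losses and incomes. They underlie, for example:
\begin{itemize}
\item the Expected Shortfall, which averages the upper quantiles \citep[e.g.,][]{RU02};
\item trimmed means, which average the middle ones \citep[e.g.,][]{GWZ25};
\item the Lorenz curve, which accumulates the lower ones \citep[e.g.,][]{BK26}.
\end{itemize}
These quantities depend non-linearly on the cumulative distribution function (cdf), and so it pays to exchange them for integrals of the cdf itself. The main theorem of \citet{WZ23} says how much the exchange can cost. For the history of the idea, including the Vervaat process, see \citet{GWZ25}.

To fix notation, let $H$ be any cdf, and let $H^{-1}(u)=\inf\{x\in\R: H(x)\ge u\}$ for $u\in(0,1)$. Since $H$ is non-decreasing and right-continuous, the set in this definition is the half-line $[H^{-1}(u),\infty)$, that is,
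\begin{equation}\label{switch}
u\le H(x)\quad\Longleftrightarrow\quad H^{-1}(u)\le x .
\end{equation}
We write $\mathcal{F}_1^+$ for the class of cdf's $H$ with a finite upper first moment, meaning that $H^{-1}$ is integrable on $(p,1)$ for one, and hence every, $p\in(0,1)$. Given cdf's $F$ and $G$, a level $p\in(0,1)$ and a threshold $z\in\R$, the quantity to be bounded is
\begin{equation}\label{delta}
\Delta_{p,z}(F,G)=\int_p^1\big(F^{-1}(u)-G^{-1}(u)\big)\dd u-\int_z^\infty\big(G(x)-F(x)\big)\dd x .
\end{equation}

Our starting point is a classical observation from the study of the $L^1$ distance between cdf's \citep[e.g.,][]{V74,BL19}. The region between two cdf's has horizontal slices of length $|F^{-1}(u)-G^{-1}(u)|$ and vertical slices of length $|G(x)-F(x)|$. The integrals in~\eqref{delta} are therefore signed areas of two pieces of the same region. We subtract the pieces \emph{before} integrating. Their common part, which contains the far right tails, disappears, and what remains fits into two rectangles. The areas of these rectangles give the two bounds.

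Section~\ref{results} states the bounds and the pointwise inequality behind them. Section~\ref{earlier} compares the argument with earlier ones and records what it owes to them. Section~\ref{conclusion} concludes, and the proofs are in Appendix~\ref{proofs}.

\section{Foundational bounds}
\label{results}

For $F,G\in\mathcal{F}_1^+$, the following statement is Theorem~2.1 of \citet{WZ23}. The cdf's may have arbitrary jumps and flat stretches.

\begin{theorem}\label{main}
Let $p\in(0,1)$ and $z\in\R$. Let $F$ and $G$ be cdf's such that $F^{-1}-G^{-1}$ is Lebesgue integrable on $(p,1)$, as is the case when $F,G\in\mathcal{F}_1^+$. Then $G-F$ is integrable on $(z,\infty)$, and
\begin{equation}\label{bounds}
\big(F(z)-p\big)\big(F^{-1}(p)-z\big)\le\Delta_{p,z}(F,G)\le\big(G(z)-p\big)\big(z-G^{-1}(p)\big).
\end{equation}
\end{theorem}

To read the two products geometrically, let $R_H$ be the closed, possibly degenerate, axis-parallel rectangle with opposite corners $(H^{-1}(p),p)$ and $(z,H(z))$. By~\eqref{switch}, the numbers $H(z)-p$ and $z-H^{-1}(p)$ are both non-negative or both negative, and so
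\begin{equation}\label{area}
\operatorname{area}(R_H)=\big(H(z)-p\big)\big(z-H^{-1}(p)\big).
\end{equation}
Bounds~\eqref{bounds} are, term by term, the integral over $(x,u)\in\R\times(0,1)$ of
\begin{equation}\label{point}
-\one_{R_F}\le
\underbrace{\big(\one\{u>p\}-\one\{x>z\}\big)\big(\one\{u\le G(x)\}-\one\{u\le F(x)\}\big)}_{=:K(x,u)}
\le\one_{R_G}.
\end{equation}
The proof consists of checking~\eqref{point} and integrating it.

For an illustration, let $F$ and $G$ be the cdf's of the point masses at $z$ and $a$, respectively. Then $\Delta_{p,z}(F,G)$ equals $(1-p)(z-a)$ when $a\le z$ and $p(a-z)$ when $a>z$, so the upper bound is attained. For an illustration outside $\mathcal{F}_1^+$, let $F$ be a Lomax cdf with shape parameter $\alpha\in(0,1]$, and let $G(x)=F(x+c)$. Both means are infinite, but $F^{-1}-G^{-1}$ is the constant $c$, and Theorem~\ref{main} applies.

Inequality~\eqref{point} itself holds for all cdf's. At the threshold $z=F^{-1}(p)$, it also yields the other foundational results of \citet[Corollary~2.1 and Theorem~2.2]{WZ23}, which we record as a corollary to the proof.

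\begin{corollary}\label{gap}
Let $F$ and $G$ be any cdf's, let $p\in(0,1)$, and put
\[
x_p=F^{-1}(p),\qquad \Gamma_p^*(F,G)=\int_{x_p}^{G^{-1}(p)}\big(p-G(x)\big)\dd x .
\]
Then
\begin{equation}\label{gap-bounds}
0\le\Gamma_p^*(F,G)\le\big(G(x_p)-p\big)\big(x_p-G^{-1}(p)\big),
\end{equation}
where $G(x_p)-p=G(x_p)-F(x_p)$ if $F$ is continuous at $x_p$. If $F^{-1}-G^{-1}$ is integrable on $(p,1)$, then $\Gamma_p^*(F,G)=\Delta_{p,x_p}(F,G)$.
\end{corollary}

\section{An excursion into earlier proofs}
\label{earlier}

We know of three other routes to bounds~\eqref{bounds}. Each first establishes a formula for a single cdf, applies it to $F$ and to $G$, and only then turns to estimates.

The first is the original one. \citet{WZ23} use Fubini's theorem to write an integrated survival function as an expectation. They then invoke the minimization formula of \citet[Theorem~10]{RU02}, together with the fact that the quantile is a minimizer. Finally, they compute the right derivative of the convex objective function and apply the supporting-line inequality. The underlying convex duality is treated systematically by \citet{GB17}.

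The second route goes through an exact remainder. For $z=F^{-1}(p)$, \citet[Theorem~2.2]{WZ23} derive one from Fubini's theorem and the quantile representation of expectations; see also \citet[Theorem~3.1]{GWZ25}. Moving the threshold in their formula gives, for $F,G\in\mathcal{F}_1^+$,
\begin{equation}\label{exact}
\Delta_{p,z}(F,G)=\int_{G^{-1}(p)}^{z}\big(G(x)-p\big)\dd x-\int_{F^{-1}(p)}^{z}\big(F(x)-p\big)\dd x ,
\end{equation}
after which each integral is bounded from below and from above. The closest work to ours in its tools is \citet[Lemma~2.4]{BK26}, who also rely on~\eqref{switch} and on integrating indicators. They split each quantile function into its positive and negative parts, evaluate the two lower-tail integrals separately, and subtract them to obtain a non-negative remainder. Their lemma serves another purpose and contains neither a free threshold nor the product bound.

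The third route recognizes the integrals in~\eqref{exact} as remainders in Young's inequality. The product bound for such a remainder is due to \citet{M08} for continuous increasing functions. \citet[Theorems~1 and~3]{MN11} treat non-decreasing functions by comparing a curvilinear region with a rectangle. They start from an area identity and prove the lower and upper bounds separately, each in three cases. The idea of an enclosing rectangle belongs to this literature.

What the present argument adds is inequality~\eqref{point}, which handles the two cdf's together and makes the one-cdf formula unnecessary. No counterpart of the minimization formula, of~\eqref{exact}, or of Young's inequality has to be proved. The estimate comes down to asking when a product of two numbers from $\{-1,0,1\}$ is positive. The only integrals evaluated in the proof of Theorem~\ref{main} are lengths of intervals and areas of rectangles.

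\section{Concluding notes}
\label{conclusion}

The bounds of \citet{WZ23} are the integrated form of an inequality that holds at every point of $\R\times(0,1)$ and for every pair of cdf's. This explains why they involve each cdf $H$ only through $H(z)$ and $H^{-1}(p)$: the function $K$ vanishes outside $R_F\cup R_G$, whatever the tails are. It also accounts for those authors' observation that the gap between the two integrals extends to distributions without moments. The integral of $K$ always exists, and an assumption is needed only to split it into the two terms of~\eqref{delta}.

\appendix
\section{Proofs}
\label{proofs}

All double integrals are over $\R\times(0,1)$ with respect to Lebesgue measure. The integrands are Borel functions because cdf's are monotone.

\begin{proof}[\bf Proof of Theorem~\ref{main}]
We first check~\eqref{point} for arbitrary cdf's. The product $K(x,u)$ is at most $1$, and it is positive only if its factors are both $1$ or both $-1$.
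\begin{itemize}
\item If both are $1$, then $x\le z$ and $p<u\le G(x)\le G(z)$, and~\eqref{switch} gives $G^{-1}(p)\le x$.
\item If both are $-1$, then $x>z$ and $p\ge u>G(x)\ge G(z)$, and~\eqref{switch} gives $G^{-1}(p)>x$.
\end{itemize}
Either way $(x,u)\in R_G$, and so $K\le\one_{R_G}$. Interchanging $F$ and $G$ gives $-K\le\one_{R_F}$.

We now integrate. By~\eqref{switch}, the second factor of $K$ is
\[
D(x,u):=\one\{u\le G(x)\}-\one\{u\le F(x)\}=\one\{G^{-1}(u)\le x\}-\one\{F^{-1}(u)\le x\}.
\]
In each variable, $D$ is plus or minus the indicator of an interval. Hence
\[
\int_\R D(x,u)\dd x=F^{-1}(u)-G^{-1}(u),\qquad \int_0^1D(x,u)\dd u=G(x)-F(x),
\]
and $\int_\R|D(x,u)|\dd x=|F^{-1}(u)-G^{-1}(u)|$. Thus $\one\{u>p\}D$ is integrable by assumption, $K$ is integrable by~\eqref{point}, and so is their difference $\one\{x>z\}D$. By Fubini's theorem, $G-F$ is integrable on $(z,\infty)$ and
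\begin{equation}\label{fubini}
\Delta_{p,z}(F,G)=\iint\one\{u>p\}D-\iint\one\{x>z\}D=\iint K .
\end{equation}
By~\eqref{point}, this lies between $-\operatorname{area}(R_F)$ and $\operatorname{area}(R_G)$, which by~\eqref{area} is statement~\eqref{bounds}.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{gap}]
Take $z=x_p$. If $x<x_p$, then $F(x)<p$, and so $K(x,u)=\one\{p<u\le G(x)\}$. If $x>x_p$, then $F(x)\ge p$, and so $K(x,u)=\one\{G(x)<u\le p\}$. With $t_+=\max\{t,0\}$, integration in $u$ gives
\[
\iint K=\int_{-\infty}^{x_p}\big(G(x)-p\big)_+\dd x+\int_{x_p}^{\infty}\big(p-G(x)\big)_+\dd x=\Gamma_p^*(F,G),
\]
where the last equation holds because $G(x)\ge p$ exactly when $x\ge G^{-1}(p)$. Since $R_F$ now has area zero, integrating~\eqref{point} gives~\eqref{gap-bounds}. If $F$ is continuous at $x_p$, then $F(x)<p\le F(x_p)$ for all $x<x_p$ forces $F(x_p)=p$. The final assertion follows from~\eqref{fubini}.
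\end{proof}

\begin{thebibliography}{9}

\bibitem[Beare and Kaji(2026)]{BK26}
Beare, B.K. and Kaji, T. (2026). The integrated quantile process under heavy tails. arXiv:2612.17959.

\bibitem[Bobkov and Ledoux(2019)]{BL19}
Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \textit{Memoirs of the American Mathematical Society}, 261, no.~1259.

\bibitem[Gribkova et al.(2025)]{GWZ25}
Gribkova, N., Wang, M. and Zitikis, R. (2025). Fundamentals of non-parametric statistical inference for integrated quantiles. arXiv:2501.17722.

\bibitem[Gushchin and Borzykh(2017)]{GB17}
Gushchin, A.A. and Borzykh, D.A. (2017). Integrated quantile functions: properties and applications. \textit{Modern Stochastics: Theory and Applications}, 4, 285--314.

\bibitem[Minguzzi(2008)]{M08}
Minguzzi, E. (2008). An equivalent form of Young's inequality with upper bound. \textit{Applicable Analysis and Discrete Mathematics}, 2, 213--216.

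\bibitem[Mitroi and Niculescu(2011)]{MN11}
Mitroi, F.-C. and Niculescu, C.P. (2011). An extension of Young's inequality. arXiv:1106.5444.

\bibitem[Rockafellar and Uryasev(2002)]{RU02}
Rockafellar, R.T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. \textit{Journal of Banking and Finance}, 26, 1443--1471.

\bibitem[Vallender(1974)]{V74}
Vallender, S.S. (1974). Calculation of the Wasserstein distance between probability distributions on the line. \textit{Theory of Probability and Its Applications}, 18, 784--786.

\bibitem[Wei and Zitikis(2023)]{WZ23}
Wei, Y. and Zitikis, R. (2023). Assessing the difference between integrated quantiles and integrated cumulative distribution functions. \textit{Insurance: Mathematics and Economics}, 111, 163--172. arXiv:2210.16880.

\end{thebibliography}

\end{document}
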